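\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\col}{\operatorname{col}}
\newcommand{\blk}{\operatorname{blkdiag}}
\newcommand{\one}{\mathbf 1}

\title{The Worst-Case Order of Diffusively Coupled
Cooperative Interval Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many coordinates a time-invariant distributed
interval observer needs when its nodes are coupled diffusively through a
scalar gain and its network error matrix must be Hurwitz and Metzler.
The plant has \(n\) states, a known linear part, and an unknown nonlinear
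term for which bounds are available. The graph is fixed and strongly
connected. If \(r\leq n\) nodes jointly observe the linear part, then
\(n+\min\{r,\lfloor n/2\rfloor\}\) coordinates per node suffice, for any
prescribed decay rate. With \(n+r\) coordinates, the lower observer can
be discarded altogether. Both counts are exact in the worst case, even
when every node may use its own transformation and arbitrary gains. In
particular, a square transformation need not exist: two nodes that each
measure the position of one double integrator require six coordinates
for four states.
\end{abstract}

\section{Introduction}

An interval observer encloses the state of an uncertain plant by making
its estimation error evolve as a stable positive system
\cite{Gouze2000}. For a single observable sensor, this can always be
arranged by a square change of coordinates \cite{Raissi2012}. In a
sensor network, each coordinate must also be propagated by nodes that
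cannot observe it. The coordinates must therefore give cooperative
dynamics both with and without output injection. The question studied
here is whether such coordinates exist, and how many of them are needed.

Vu \emph{et al.} \cite{Vu2026} recently proposed a distributed interval
observer in which every node has its own square transformation, obtained
from a Sylvester equation, and neighboring bounds are combined by scalar
diffusive coupling. They assume that the resulting network matrix can be
made Hurwitz and Metzler. Earlier distributed designs
\cite{Wang2023,Wang2025} use internally positive representations.
The design in \cite{Wang2025} needs only joint detectability and strong
connectivity, and lowers the order through node-wise detectability
decompositions. For a single observer, time-varying transformations
\cite{Mazenc2011} and rectangular constant transformations
\cite{Zhu2025} cover all detectable plants. The latter add coordinates
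only for nonreal closed-loop eigenvalues, so an observable plant needs
none. It is also known that positivity can raise the order of a
realization \cite{Benvenuti2004}, and that nonnegative real eigenvalues
can obstruct single-output positive observers \cite{Back2008}. These
results do not decide whether the realization assumed in \cite{Vu2026}
exists, and to our knowledge no sharp bound on its order is available.

This paper settles existence and worst-case order for the architecture
of \cite{Vu2026}, extended to rectangular transformations, on strongly
connected graphs. \emph{First}, if \(r\leq n\) nodes jointly observe a
plant of dimension \(n\), a realization with at most
\(n+\min\{r,\lfloor n/2\rfloor\}\) coordinates is constructed for every
decay rate. The bound does not depend on the spectrum, the graph, or the
number of outputs per node. If the order is unrestricted, collective
detectability is necessary and sufficient. \emph{Second}, under the same
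observability condition, \(n+r\) coordinates allow upper bounds alone to
enclose the state. Each node then integrates and transmits \(n+r\)
scalars, compared with \(2n\) for a pair of full-order bounds.
\emph{Third}, both counts are attained by integrator chains on an
unweighted star. The proof bounds the order from below by the degree of
a determinant that must vanish near every coordinate hyperplane. The
lower bounds concern this architecture; they do not cover
matrix-weighted coupling or time-varying transformations.

\section{Problem Formulation and Preliminaries}

\subsection{Graphs and Metzler Matrices}

The nodes form a set \(\mathcal V\) of size \(N\). The weight
\(a_{ij}\) is positive if node \(i\) receives from node \(j\neq i\), and
is zero otherwise. Let \(\mathcal N_i:=\{j:a_{ij}>0\}\),
\(d_i:=\sum_ja_{ij}\), and
\(\mathcal L:=\operatorname{diag}\{d_i\}-[a_{ij}]\).

Inequalities are entrywise, and \(\delta\gg0\) means that all entries of
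\(\delta\) are positive. We write \(X^{+}:=\max\{X,0\}\),
\(X^{-}:=X^{+}-X\), and \(|X|:=X^{+}+X^{-}\). A square matrix is
\emph{Metzler} if its off-diagonal entries are nonnegative. The
following properties of a Metzler matrix \(X\) are standard
\cite{Berman1994}.
\begin{itemize}
\item[(F1)] The spectral abscissa \(s(X)\) is an eigenvalue with a
nonnegative eigenvector. It is algebraically simple if \(X\) is
irreducible. Moreover, \(e^{Xt}\geq0\) for \(t\geq0\).
\item[(F2)] \(X\) is Hurwitz if and only if \(X\delta\ll0\) for some
\(\delta\gg0\). In that case \(-X^{-1}\geq0\), and all principal
submatrices of \(X\) are Hurwitz.
\end{itemize}

A matrix \(T\in\mathbb R^{m\times n}\) is \emph{positively spanning} if
every row vector of length \(n\) is a nonnegative combination of its
rows. Then \(Tv\) has entries of both signs for every real \(v\neq0\).
We also use the following observation.
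\begin{itemize}
\item[(F3)] If \(\one^\top T=0\), every vector in the row space of \(T\)
is a nonnegative combination of the rows, since a common constant can be
added to all coefficients.
\end{itemize}

\subsection{Networked Nonlinear System}

The plant and the measurements are
\begin{equation}
\dot x=Ax+w,\qquad y_i=C_ix,\quad i\in\mathcal V,
\label{eq:plant}
\end{equation}
where \(x\in\mathbb R^n\) and the matrices \(A,C_i\) are known. The term
\(w:=Bf(x,u)+Ed\) collects an unknown nonlinearity \(f\) and a
disturbance \(d\). A node with \(C_i=0\) is called a \emph{relay}. Let
\(C_{\mathcal V}:=\col\{C_i\}_{i\in\mathcal V}\).

\begin{assumption}
\label{ass:bounds}
The trajectory exists for all \(t\geq0\). Node \(i\) has measurable,
locally bounded signals \(\underline w_i\leq w\leq\bar w_i\) with
\(\bar w_i-\underline w_i\leq\omega_i\) for a constant vector
\(\omega_i\).
\end{assumption}

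These signals may come from prior bounds, or from neural models whose
validity is assumed as in \cite[Assumption~9]{Vu2026}. Their origin plays
no role in the order of the observer.

\begin{assumption}
\label{ass:graph}
The graph is time-invariant and strongly connected.
\end{assumption}

Under Assumption~\ref{ass:graph}, \(\mathcal L\) has rank \(N-1\), and
there is a unique \(\pi\gg0\) with \(\pi^\top\mathcal L=0\) and
\(\pi^\top\one=1\).

\begin{assumption}
\label{ass:obs}
For an integer \(1\leq r\leq n\), there is a set \(\mathcal S\) of at most
\(r\) nodes such that \((A,\col\{C_i\}_{i\in\mathcal S})\) is observable.
\end{assumption}

If \((A,C_{\mathcal V})\) is observable, Assumption~\ref{ass:obs} always
holds with \(r=\min\{n,N\}\).

\subsection{Problem Statement}

\begin{definition}[Cooperative realization]
\label{def:real}
A cooperative realization consists of a gain \(\kappa>0\), matrices
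\(T_i\in\mathbb R^{m_i\times n}\) of rank \(n\), Metzler matrices
\(M_i\), gains \(K_i\), and matrices \(R_{ij}\geq0\) for
\(j\in\mathcal N_i\), such that
\begin{equation}
T_iA-M_iT_i=K_iC_i,\qquad R_{ij}T_j=T_i,
\label{eq:sylvester}
\end{equation}
and the Metzler matrix \(\mathcal M_D\) with blocks
\[
[\mathcal M_D]_{ii}=M_i-\kappa d_iI,\qquad
[\mathcal M_D]_{ij}=\kappa a_{ij}R_{ij}\quad(i\neq j)
\]
is Hurwitz. Its \emph{order} is \(\max_im_i\). It has \emph{rate}
\(\alpha\geq0\) if \(\mathcal M_D+\alpha I\) is Hurwitz. It is
\emph{one-sided} if every \(T_i\) is positively spanning.
\end{definition}

\begin{problem}
\label{prob:order}
Find the least integer \(m^{*}(n,r)\) such that every network satisfying
Assumptions~\ref{ass:graph} and~\ref{ass:obs} has a cooperative
realization of order at most \(m^{*}(n,r)\). Find the corresponding
integer \(m^{*}_{+}(n,r)\) for one-sided realizations.
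\end{problem}

\begin{remark}
When all \(m_i=n\), Definition~\ref{def:real} is
\cite[Assumption~7]{Vu2026} without the requirement that \(A\) and
\(M_i\) have disjoint spectra. That requirement must be dropped if
sensing is to be collective. Indeed, \(Av=\lambda v\) and \(C_iv=0\)
imply \(M_iT_iv=\lambda T_iv\), so disjoint spectra force every pair
\((A,C_i)\) to be observable.
\end{remark}

\section{Distributed Interval Observer with Redundant Coordinates}

\subsection{Observer Architecture}

Given a cooperative realization, let
\(\bar q_i:=T_i^{+}\bar w_i-T_i^{-}\underline w_i\) and
\(\underline q_i:=T_i^{+}\underline w_i-T_i^{-}\bar w_i\). The upper
observer at node \(i\) is
\begin{equation}
\dot{\bar z}_i=M_i\bar z_i+K_iy_i+\bar q_i
+\kappa\sum_{j\in\mathcal N_i}a_{ij}(R_{ij}\bar z_j-\bar z_i).
\label{eq:observer}
\end{equation}
The lower observer is the same with \(\underline z,\underline q\) in
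place of \(\bar z,\bar q\). Define
\(\bar\epsilon:=\col\{\bar z_i-T_ix\}\) and
\(\underline\epsilon:=\col\{T_ix-\underline z_i\}\). The usual enclosure
argument, as in \cite[Theorem~2]{Vu2026}, carries over to rectangular
\(T_i\).

\begin{lemma}
\label{lem:enclosure}
Under Assumption~\ref{ass:bounds}, if \(\bar\epsilon(0)\geq0\), then for
all \(t\geq0\),
\[
0\leq\bar\epsilon(t)\leq e^{\mathcal M_Dt}\bar\epsilon(0)
-\mathcal M_D^{-1}\col\{|T_i|\omega_i\}.
\]
The same statement holds for \(\underline\epsilon\).
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:sylvester},
\(\dot{\bar\epsilon}=\mathcal M_D\bar\epsilon+\col\{\bar q_i-T_iw\}\),
and \(0\leq\bar q_i-T_iw\leq|T_i|\omega_i\). The claim follows from
variation of constants, \(e^{\mathcal M_Dt}\geq0\), and
\(\int_0^\infty e^{\mathcal M_Dt}dt=-\mathcal M_D^{-1}\). The lower error
is treated in the same way.
\end{IEEEproof}

For any left inverse \(S_i\) of \(T_i\), it follows that
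\[
S_i^{+}\underline z_i-S_i^{-}\bar z_i\leq x\leq
S_i^{+}\bar z_i-S_i^{-}\underline z_i .
\]
If the realization is one-sided, there are
\(\bar S_i,\underline S_i\geq0\) with \(\bar S_iT_i=I\) and
\(\underline S_iT_i=-I\). Hence
\begin{equation}
-\underline S_i\bar z_i\leq x\leq\bar S_i\bar z_i ,
\label{eq:onesided}
\end{equation}
with bounded width \((\bar S_i+\underline S_i)\bar\epsilon_i\). The lower
observer is then unnecessary, and \(m_i\) is the total number of states
at node \(i\).

\subsection{Cooperative Realization for One Sensor}

The main step of the design finds \(n+1\) coordinates that serve both a
node that has a measurement and a node that lacks it. The second node
must replace the missing output by a bound, which closes a positive
feedback loop. Widely separated observer poles bring the gain of this
loop arbitrarily close to one, so that any positive share of sensing
stabilizes it.

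\begin{lemma}
\label{lem:block}
Let \((A,C)\) be observable of dimension \(n\), and let
\(\eta\in(0,1]\). There are \(T\in\mathbb R^{(n+1)\times n}\) of rank
\(n\) with \(\one^\top T=0\), Metzler matrices \(M^{b},M^{s}\), and a
gain \(K\), such that
\begin{equation}
TA=M^{b}T=M^{s}T+KC
\label{eq:block}
\end{equation}
and \(\eta M^{s}+(1-\eta)M^{b}\) is Hurwitz.
\end{lemma}

\begin{IEEEproof}
Discard dependent outputs. By the dual Brunovsk\'y form
\cite{Brunovsky1970}, after changes of state and output coordinates we
have \(A=J+LC\). Here \(J\) is a direct sum of nilpotent Jordan blocks of
sizes \(\nu_1,\ldots,\nu_g\), and the rows \(c_1,\ldots,c_g\) of \(C\)
satisfy \(c_aJ^{\nu_a}=0\). The rows \(c_aJ^j\), \(0\leq j<\nu_a\), form
a basis.

\emph{Step 1: the coordinates.} For \(\tau>0\) and \(\rho\in(0,1)\), set
\(\mu_k:=\tau\rho^{k-1}\). For \(1\leq k\leq\nu_a\), define
\[
b_{ak}:=\frac{(-\mu_k)^{\nu_a}}
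{\prod_{j\leq\nu_a,\,j\neq k}(\mu_j-\mu_k)},
\]
\begin{equation}
h_{ak}:=b_{ak}c_a(\mu_kI+J)^{-1}
=\sum_{j=0}^{\nu_a-1}\frac{(-1)^jb_{ak}}{\mu_k^{j+1}}\,c_aJ^j .
\label{eq:rows}
\end{equation}
The numbers \(b_{ak}\) are the residues in
\[
\frac{\zeta^{\nu_a}}{\prod_{k\leq\nu_a}(\zeta+\mu_k)}
=1+\sum_{k\leq\nu_a}\frac{b_{ak}}{\zeta+\mu_k}.
\]
Substituting \(\zeta=J\) and multiplying by \(c_a\) gives the first of
the identities
\begin{equation}
c_a+\sum_{k\leq\nu_a}h_{ak}=0,\qquad
h_{ak}J=-\mu_kh_{ak}+b_{ak}c_a .
\label{eq:identities}
\end{equation}
The second is immediate from the definition.

Let \(F\) consist of the single row \(\sum_ah_{a1}\) and all rows
\(h_{ak}\) with \(k\geq2\), and put \(T:=\col\{C,F\}\). This matrix has
\(g+1+(n-g)=n+1\) rows, and \(\one^\top T=0\) by
\eqref{eq:identities}. The \(\mu_k\) are distinct and the \(b_{ak}\) are
nonzero, so the Vandermonde structure in \eqref{eq:rows} shows that the
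\(h_{ak}\) form a basis. By \eqref{eq:identities}, all of them lie in the
row space of \(T\). Hence \(T\) has rank \(n\).

Since all chains share the pole \(\mu_1\), \eqref{eq:identities} gives
\(FJ=-\Lambda F+W_0C\), where \(\Lambda\) is diagonal. The first diagonal
entry of \(\Lambda\) is \(\mu_1\), and the first row of \(W_0\) is
\((b_{11},\ldots,b_{g1})\). For the row \(h_{ak}\), the diagonal entry is
\(\mu_k\), and the only nonzero entry of \(W_0\) is \(b_{ak}\). Therefore
\begin{equation}
FA=-\Lambda F+WC,\qquad W:=W_0+FL .
\label{eq:FA}
\end{equation}

\emph{Step 2: the loop gain.} Let \(\beta_j:=\max_a|W_{ja}|\). The ratios
\[
\frac{|b_{ak}|}{\mu_k}
=\prod_{j\leq\nu_a,\,j\neq k}\frac1{|\rho^{j-k}-1|}
\]
do not depend on \(\tau\). For fixed \(\rho\), \eqref{eq:rows} shows that
\(F\) stays bounded as \(\tau\to\infty\). Thus \(\Lambda^{-1}FL\to0\),
and
\[
\lim_{\tau\to\infty}\one^\top\Lambda^{-1}\beta
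=\max_a\frac{|b_{a1}|}{\mu_1}
+\sum_a\sum_{k=2}^{\nu_a}\frac{|b_{ak}|}{\mu_k}.
\]
As \(\rho\to0\), the factors with \(j>k\) tend to one and those with
\(j<k\) tend to zero. The right-hand side therefore tends to one. Since
\(\eta>0\), we can fix \(\rho\), and then \(\tau\), so that
\begin{equation}
(1-\eta)\one^\top\Lambda^{-1}\beta<1 .
\label{eq:loop}
\end{equation}

\emph{Step 3: the two matrices.} By (F3),
\(CA=\Gamma_1C+\Gamma_2F\) with \(\Gamma_1,\Gamma_2\geq0\). For
\(\gamma>0\), let \(K:=\col\{\gamma I,W\}\) and
\begin{align*}
M^{b}&:=\begin{bmatrix}\Gamma_1&\Gamma_2\\
W+\beta\one^\top&-\Lambda+\beta\one^\top\end{bmatrix},\\
M^{s}&:=\begin{bmatrix}\Gamma_1-\gamma I&\Gamma_2\\
0&-\Lambda\end{bmatrix}.
\end{align*}
Both are Metzler by the choice of \(\beta\). Equation \eqref{eq:block}
follows from \eqref{eq:FA} and \(\one^\top T=0\).

By \eqref{eq:loop}, the vector
\(\delta_F:=\Lambda^{-1}(\beta+\varepsilon\one)\gg0\) satisfies
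\((1-\eta)\one^\top\delta_F<1\) for small \(\varepsilon>0\). Hence
\[
\bigl[-\Lambda+(1-\eta)\beta\one^\top\bigr]\delta_F\leq-\varepsilon\one .
\]
Choose \(\delta_C\gg0\) so small that the lower block of
\[
\bigl[\eta M^{s}+(1-\eta)M^{b}\bigr]\col\{\delta_C,\delta_F\}
\]
is still strictly negative. This block does not involve \(\gamma\). The
upper block is \(\Gamma_1\delta_C+\Gamma_2\delta_F-\eta\gamma\delta_C\),
which is strictly negative for large \(\gamma\). Now apply (F2).
\end{IEEEproof}

\subsection{Network Coupling}

Under strong diffusive coupling, a network follows the weighted average
of its local dynamics \cite{Lee2020}. For Metzler matrices this known
principle has a short proof.

\begin{lemma}
\label{lem:average}
Let Assumption~\ref{ass:graph} hold, and let the \(M_i\) be Metzler
matrices of one size. If \(\bar M:=\sum_i\pi_iM_i\) is Hurwitz, then
\(\blk\{M_i\}-\kappa\mathcal L\otimes I\) is Hurwitz for all sufficiently
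large \(\kappa\).
\end{lemma}

\begin{IEEEproof}
Take \(\delta\gg0\) with \(\bar M\delta\ll0\). The vector
\(\col\{(M_i-\bar M)\delta\}\) is annihilated by \(\pi^\top\otimes I\),
so it equals \((\mathcal L\otimes I)\phi\) for some \(\phi\). The network
matrix maps \(\one\otimes\delta+\phi/\kappa\) to
\(\one\otimes\bar M\delta+\blk\{M_i\}\phi/\kappa\). For large \(\kappa\),
the first vector is strictly positive and the second strictly negative,
so (F2) applies.
\end{IEEEproof}

\section{Existence and Order Analysis}

\subsection{Upper Bounds}

Lemma~\ref{lem:block} is now applied along the multi-sensor observable
decomposition of Mitra and Sundaram \cite{Mitra2018}.

\begin{theorem}
\label{thm:upper}
Suppose Assumptions~\ref{ass:graph} and~\ref{ass:obs} hold, and let
\(\alpha\geq0\). Then there exist
\begin{itemize}
\item[(i)] a cooperative realization of rate \(\alpha\) and order at most
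\(n+\min\{r,\lfloor n/2\rfloor\}\);
\item[(ii)] a one-sided cooperative realization of rate \(\alpha\) and
order at most \(n+r\).
\end{itemize}
In both cases, all nodes use the same transformation, \(R_{ij}=I\), and
every sufficiently large \(\kappa\) is admissible.
\end{theorem}

\begin{IEEEproof}
A realization for \(A+\alpha I\) becomes one of rate \(\alpha\) for \(A\)
when \(\alpha I\) is subtracted from every \(M_i\). We may therefore take
\(\alpha=0\). Set \(n_{\min}:=2\) for (i) and \(n_{\min}:=1\) for (ii).

Let \(\mathcal O_i\) be the row space of the observability matrix of
\((A,C_i)\). Starting from \(\mathcal U_0:=\{0\}\), select nodes
\(i_\ell\in\mathcal S\) for as long as
\(\mathcal U_\ell:=\mathcal U_{\ell-1}+\mathcal O_{i_\ell}\) can be made
to gain at least \(n_{\min}\) dimensions. The selection stops after
\(p\leq\min\{r,\lfloor n/n_{\min}\rfloor\}\) steps. Every
\(\mathcal U_\ell\) is invariant under right multiplication by \(A\).

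Let the rows of \(X_\ell\) be a basis of a complement of
\(\mathcal U_{\ell-1}\) in \(\mathcal U_\ell\). Write \(\equiv\) for
equality up to a matrix with rows in \(\mathcal U_{\ell-1}\). Then
\(X_\ell A\equiv A_\ell X_\ell\) and
\(C_{i_\ell}\equiv\tilde C_\ell X_\ell\) for some \(A_\ell\) and
\(\tilde C_\ell\). The pair \((A_\ell,\tilde C_\ell)\) is observable,
because the rows of
\(C_{i_\ell}A^k\equiv\tilde C_\ell A_\ell^kX_\ell\), \(k\geq0\), span
\(\mathcal U_\ell/\mathcal U_{\ell-1}\).

Apply Lemma~\ref{lem:block} to this pair with \(\eta=\pi_{i_\ell}\), and
denote the resulting matrices by
\(\hat T_\ell,M_\ell^{b},M_\ell^{s},\hat K_\ell\). For
\(Z_\ell:=\hat T_\ell X_\ell\),
\begin{equation}
Z_\ell A\equiv M_\ell^{b}Z_\ell,\qquad
Z_\ell A\equiv M_\ell^{s}Z_\ell+\hat K_\ell C_{i_\ell}.
\label{eq:two}
\end{equation}
The rows of \(Z_1,\ldots,Z_{\ell-1}\) span \(\mathcal U_{\ell-1}\) and
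sum to zero. By (F3), both remainders in \eqref{eq:two} are nonnegative
combinations of these rows. Node \(i_\ell\) uses the second relation as
block row \(\ell\) of \eqref{eq:sylvester}. Every other node uses the
first.

In case (ii), \(\mathcal U_p\) is the whole space. Thus
\(T:=\col\{Z_1,\ldots,Z_p\}\) has \(n+p\) rows and is positively
spanning.

In case (i), the image of each \(\mathcal O_i\), \(i\in\mathcal S\), in
the quotient by \(\mathcal U_p\) is invariant and has dimension at most
one. If this image is nonzero, it is spanned by a row of \(C_i\). These
images span the quotient. We can therefore choose rows \(c_k\) of
matrices \(C_{j_k}\) that form a basis of the quotient and satisfy
\(c_kA-\lambda_kc_k\in\mathcal U_p\) for real numbers \(\lambda_k\).
Append them to \(Z_1,\ldots,Z_p\) to obtain \(T\), again of rank \(n\)
with \(n+p\) rows.

For the row \(c_k\), node \(j_k\) uses the diagonal entry
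\(\lambda_k-\gamma_k\) and injects \(c_kx\) with gain
\(\gamma_k>\lambda_k/\pi_{j_k}\). The other nodes use the diagonal entry
\(\lambda_k\). The remainder in \(\mathcal U_p\) is represented with
nonnegative coefficients by (F3).

In both cases, the \(M_i\) are Metzler, are block lower triangular, and
satisfy \(TA-M_iT=K_iC_i\). The diagonal blocks of \(\sum_i\pi_iM_i\) are
the Hurwitz matrices
\(\pi_{i_\ell}M_\ell^{s}+(1-\pi_{i_\ell})M_\ell^{b}\) and, in case (i),
the negative scalars \(\lambda_k-\pi_{j_k}\gamma_k\).
Lemma~\ref{lem:average} completes the proof.
\end{IEEEproof}

\begin{corollary}
\label{cor:detect}
Under Assumption~\ref{ass:graph}, a cooperative realization of some order
exists if and only if \((A,C_{\mathcal V})\) is detectable.
\end{corollary}

\begin{IEEEproof}
If \(Av=\lambda v\) and \(C_{\mathcal V}v=0\) with \(v\neq0\), then
\eqref{eq:sylvester} shows that \(\col\{T_iv\}\) is an eigenvector of
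\(\mathcal M_D\) for \(\lambda\). This proves necessity.

For sufficiency, run the construction of case (ii) with
\(\mathcal S=\mathcal V\). Let the rows of \(X_u\) be a basis of a
complement of \(\mathcal U_p\). Then \(X_uA-A_uX_u\) has rows in
\(\mathcal U_p\) for a Hurwitz matrix \(A_u\). By the polyhedral Lyapunov
theorem \cite[Theorem~1]{Zhu2025}, there are \(G\) of full column rank
and \(Q\) such that \(GA_u=QG\) and
\(Q_{kk}+\sum_{l\neq k}|Q_{kl}|<0\) for all \(k\).

Let \(Q_2\) be the off-diagonal part of \(Q^{-}\), and let
\(Q_1:=Q+Q_2\). Append the rows \(\col\{GX_u,-GX_u\}\) to \(T\). At every
node use the diagonal block
\(\left[\begin{smallmatrix}Q_1&Q_2\\Q_2&Q_1\end{smallmatrix}\right]\),
which is Metzler with negative row sums, and represent the remainder by
(F3). Lemma~\ref{lem:average} applies as before.
\end{IEEEproof}

\subsection{Lower Bounds}

The lower bounds come from varying the influence of each sensor and
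tracking a determinant. The first lemma shows that switching off a
sensor can force two zeros of this determinant. It is related to the
eigenvalue obstruction in \cite{Back2008}.

\begin{lemma}
\label{lem:zeros}
Let \(X(t)\) be affine in \(t\) and Metzler on \([0,1]\), with \(X(1)\)
Hurwitz. Suppose that zero is an eigenvalue of \(X(0)\) that either is
algebraically multiple or has an eigenvector with entries of both signs.
Then the polynomial \(t^{-1}\det X(t)\) has a zero in \([0,1)\).
\end{lemma}

\begin{IEEEproof}
If \(s(X(t))\geq0\) for some \(t\in(0,1)\), continuity gives
\(t_0\in(0,1)\) with \(s(X(t_0))=0\). Then \(\det X(t_0)=0\) by (F1).

Otherwise \(X(t)\) is Hurwitz on \((0,1]\), and \(s(X(0))=0\). By (F1),
\(X(0)\) has a nonzero nonnegative null vector, so zero is a multiple
eigenvalue under either hypothesis. Permute \(X(0)\) to block triangular
form with irreducible diagonal blocks. Each block has spectral abscissa
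at most zero, so by (F1) it contributes at most one zero eigenvalue.
Hence at least two blocks are singular. If \(X_d(t)\) is the block
diagonal part of \(X(t)\) for this partition, then
\(\det X_d(t)=O(t^2)\).

It remains to apply Fischer's inequality for M-matrices, whose proof we
recall. For \(t\in(0,1]\), write \(X=X_d(I-Y)\), where
\(Y:=-X_d^{-1}(X-X_d)\geq0\) by (F2). If \(\delta\gg0\) and
\(X\delta\ll0\), then \((I-Y)\delta=X_d^{-1}X\delta\gg0\). Thus \(Y\) has
spectral radius below one, and
\[
\det(I-Y)=\exp\Bigl(-\sum_{k\geq1}\frac{\operatorname{tr}Y^k}{k}\Bigr)
\in(0,1].
\]
Therefore \(\det X(t)=O(t^2)\) as \(t\downarrow0\), and
\(t^{-1}\det X(t)\) vanishes at \(t=0\).
\end{IEEEproof}

The second lemma shows that the zeros forced by different sensors add up
in the total degree. It uses Markov's inequality: a real polynomial
\(\varphi\) of degree at most \(k\) satisfies
\(\max|\varphi'|\leq2k^2\max|\varphi|/(b-a)\) on \([a,b]\). Its use for
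degree lower bounds is familiar from complexity theory
\cite{Nisan1994}.

\begin{lemma}
\label{lem:degree}
Let \(\psi\) be a nonzero real polynomial in
\(\theta_1,\ldots,\theta_r\), and let \(\Theta\geq4r^3\). Suppose that,
for every \(\ell\) and all values of the other variables in
\([1,\Theta]\), the polynomial \(\psi\) vanishes at some
\(\theta_\ell\in[0,1]\). Then \(\psi\) has total degree at least \(r\).
\end{lemma}

\begin{IEEEproof}
Assume that \(\deg\psi<r\). Let \(\varphi\) be the restriction of
\(\psi\) to one of the lines in the hypothesis, with
\(\varphi(t_0)=0\) and \(t_0\in[0,1]\). Put
\(\|\varphi\|:=\max_{[t_0,\Theta]}|\varphi|\). For \(t\in[t_0,1]\),
Markov's inequality gives
\[
|\varphi(t)|\leq2r^2\,\frac{1-t_0}{\Theta-t_0}\,\|\varphi\|
\leq\frac{2r^2}{\Theta}\|\varphi\|\leq\frac{\|\varphi\|}{2r}.
\]
Hence \(\|\varphi\|\) is attained on \([1,\Theta]\), and
\begin{equation}
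|\varphi(1)|\leq\frac1{2r}\max_{[1,\Theta]}|\varphi| .
\label{eq:face}
\end{equation}

For \(\mathcal I\subseteq\{1,\ldots,r\}\), let \(\Psi_{\mathcal I}\) be
the maximum of \(|\psi|\) on the face of \([1,\Theta]^r\) where
\(\theta_\ell=1\) for all \(\ell\in\mathcal I\). By \eqref{eq:face},
\(\Psi_{\mathcal I\cup\{\ell\}}\leq\Psi_{\mathcal I}/(2r)\) for
\(\ell\notin\mathcal I\). Consequently,
\(\Psi_{\mathcal I}\leq(2r)^{-|\mathcal I|}\Psi_\varnothing\).

Let \(\theta^{\varnothing}\) maximize \(|\psi|\) on the cube, and obtain
\(\theta^{\mathcal I}\) from it by setting the coordinates in
\(\mathcal I\) to one. Every monomial of \(\psi\) omits some variable, so
\(\sum_{\mathcal I}(-1)^{|\mathcal I|}\psi(\theta^{\mathcal I})=0\).
It follows that
\[
\Psi_\varnothing\leq
\Bigl[\Bigl(1+\frac1{2r}\Bigr)^{r}-1\Bigr]\Psi_\varnothing
\leq(\sqrt e-1)\Psi_\varnothing .
\]
Thus \(\psi\) vanishes on the cube, a contradiction.
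\end{IEEEproof}

Let \(J_\nu\) be the \(\nu\times\nu\) matrix with ones on the
superdiagonal and zeros elsewhere.

\begin{theorem}
\label{thm:lower}
Let \(A=\blk\{J_{\nu_1},\ldots,J_{\nu_r}\}\) and
\(n=\sum_\ell\nu_\ell\). Let the graph be the undirected star with unit
weights, hub \(0\), and leaves \(1,\ldots,P\), where \(P\geq4r^4\).
Suppose that leaf \(\ell\leq r\) measures the first state of chain
\(\ell\), and that all other nodes are relays. Then a cooperative
realization satisfies \(m_0\geq n+r\) in each of the following cases:
\begin{itemize}
\item[(i)] \(\nu_\ell\geq2\) for all \(\ell\);
\item[(ii)] the realization is one-sided.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: elimination of the leaves.} By (F2), there is
\(\delta=\col\{\delta_0,\ldots,\delta_P\}\gg0\) with
\(\mathcal M_D\delta\ll0\), and \((\kappa I-M_j)^{-1}\geq0\) for every
leaf \(j\). The rows of leaf \(j\) give
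\(\delta_j\geq\kappa(\kappa I-M_j)^{-1}R_{j0}\delta_0\). Substitution
into the rows of the hub yields
\begin{equation}
\Bigl(M_0+\sum_{j=1}^{P}H_j\Bigr)\delta_0\ll0,
\label{eq:hub}
\end{equation}
where each
\[
H_j:=\kappa^2R_{0j}(\kappa I-M_j)^{-1}R_{j0}-\kappa I
\]
is Metzler.

By \eqref{eq:sylvester},
\((\kappa I-M_j)T_j=T_j(\kappa I-A)+K_jC_j\). Multiply this on the left
by \(\kappa^2R_{0j}(\kappa I-M_j)^{-1}\) and on the right by
\((\kappa I-A)^{-1}\), which exists because \(A\) is nilpotent. Using
\(R_{j0}T_0=T_j\) and \(R_{0j}T_j=T_0\), we obtain
\begin{equation}
H_jT_0=T_0\hat A-k_j\hat C_j ,
\label{eq:reduced}
\end{equation}
where
\begin{gather*}
\hat A:=\kappa A(\kappa I-A)^{-1},\qquad
\hat C_j:=C_j(\kappa I-A)^{-1},\\
k_j:=\kappa^2R_{0j}(\kappa I-M_j)^{-1}K_j .
\end{gather*}
The row \(\hat C_\ell\), \(\ell\leq r\), is supported on chain \(\ell\),
and \(\hat C_j=0\) for \(j>r\).

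\emph{Step 2: a Metzler family.} Let \(H\) be the average of
\(H_{r+1},\ldots,H_P\), so that \(HT_0=T_0\hat A\). For \(\ell\leq r\),
obtain \(D_\ell\) from \(H-H_\ell\) by setting to zero every row whose
product with \(\delta_0\) is negative. Then:
\begin{itemize}
\item \(H-D_\ell\) is Metzler, since each of its rows is the
corresponding row of \(H\) or of \(H_\ell\);
\item \(D_\ell\delta_0\geq0\) and
\(D_\ell\delta_0\geq(H-H_\ell)\delta_0\);
\item \(D_\ell T_0=\tilde k_\ell\hat C_\ell\) for some vector
\(\tilde k_\ell\), by \eqref{eq:reduced}.
\end{itemize}
Put \(\Theta:=P/r\geq4r^3\) and
\[
X(\theta):=M_0+PH-\sum_{\ell=1}^{r}\theta_\ell D_\ell .
\]
For \(\theta\in[0,\Theta]^r\) this matrix is Metzler, because it equals
\(M_0+(P-\sum_\ell\theta_\ell)H+\sum_\ell\theta_\ell(H-D_\ell)\). For
\(\theta\in[1,\Theta]^r\), the vector \(X(\theta)\delta_0\) is at most
the left-hand side of \eqref{eq:hub}, so \(X(\theta)\) is Hurwitz.

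\emph{Step 3: its determinant.} All \(D_\ell\) vanish on
\(T_0(\bigcap_{\ell\leq r}\ker\hat C_\ell)\), a subspace of dimension
\(n-r\). In a basis adapted to this subspace, \(n-r\) columns of
\(X(\theta)\) are constant and the others are affine. Hence
\(\deg\det X\leq m_0-n+r\). Moreover,
\[
X(\theta)T_0=T_0(A+P\hat A)
-\sum_{\ell=1}^{r}\theta_\ell\tilde k_\ell\hat C_\ell ,
\]
and \(A+P\hat A\) is block diagonal and nilpotent. Let \(V_\ell\) be the
state subspace of chain \(\ell\). Whenever \(\theta_\ell=0\), the
\(\nu_\ell\)-dimensional space \(T_0V_\ell\) is invariant under
\(X(\theta)\), which acts nilpotently on it. Therefore
\begin{equation}
\det X(\theta)=\theta_1\cdots\theta_r\,\psi(\theta),\qquad
\deg\psi\leq m_0-n,
\label{eq:factor}
\end{equation}
for a polynomial \(\psi\), which is nonzero by Step~2.

Fix \(\ell\), fix the other variables in \([1,\Theta]\), and let
\(\theta_\ell\) range over \([0,1]\). At \(\theta_\ell=0\), zero is a
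multiple eigenvalue in case (i). In case (ii), it has a real eigenvector
\(T_0v\), whose entries have both signs. By Lemma~\ref{lem:zeros},
\(\psi\) vanishes at some \(\theta_\ell\in[0,1)\).
Lemma~\ref{lem:degree} gives \(\deg\psi\geq r\), and \eqref{eq:factor}
gives \(m_0\geq n+r\).
\end{IEEEproof}

The two bounds together solve Problem~\ref{prob:order}.

\begin{theorem}
\label{thm:exact}
For all \(1\leq r\leq n\),
\[
m^{*}(n,r)=n+\min\{r,\lfloor n/2\rfloor\},\qquad
m^{*}_{+}(n,r)=n+r .
\]
In particular, the worst-case order over all strongly connected,
collectively observable networks with \(n\) plant states is
\(\lfloor3n/2\rfloor\).
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:upper} gives the upper bounds. For \(m^{*}_{+}\), apply
Theorem~\ref{thm:lower}(ii) to any \(r\) chains of total length \(n\).
For \(m^{*}\) and \(n\geq2\), apply Theorem~\ref{thm:lower}(i) to
\(\min\{r,\lfloor n/2\rfloor\}\) chains, each of length at least two and
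of total length \(n\). The case \(n=1\) is immediate.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:exact} is a worst-case statement, and a particular
network may need fewer coordinates. The construction uses separated poles
and large gains. It guarantees the order and the decay rate, but it does
not optimize the interval width or the sensitivity to measurement noise.
\end{remark}

\section{Numerical Example}

\subsection{Setup}

The need for redundant coordinates appears without relays and without a
large graph. Let \(A=\blk\{J_2,J_2\}\), \(y_1=x_1\), \(y_2=x_3\), and
\(a_{12}=a_{21}=1\). The matrix \(A\) is already Metzler, and the two
nodes jointly observe it.

\begin{lemma}
\label{lem:example}
Every cooperative realization of this network has \(m_1,m_2\geq6\).
\end{lemma}

\begin{IEEEproof}
Eliminate node \(2\) as in Step~1 of Theorem~\ref{thm:lower}, with node
\(1\) as the hub. This gives a Metzler matrix \(H_2\) such that
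\(M_1+H_2\) is Hurwitz. Since \(A^2=0\), we have \(\hat A=A\), and so
\[
H_2T_1=T_1A-k_2\hat C_2,\qquad M_1T_1=T_1A-K_1C_1 .
\]
Let \(X(t):=tM_1+(1-t)H_2\). It is Metzler on \([0,1]\) and Hurwitz at
\(t=1/2\). The matrix \(M_1-H_2\) vanishes on the two-dimensional space
\(T_1(\ker C_1\cap\ker\hat C_2)\), so \(\deg\det X\leq m_1-2\).

Zero is a multiple eigenvalue of \(X(0)\) because of the first chain, and
of \(X(1)\) because of the second. Apply Lemma~\ref{lem:zeros} to
\(X(t/2)\) and to \(X(1-t/2)\). Counted with multiplicity, \(\det X\) has
at least two zeros in \([0,1/2)\) and two in \((1/2,1]\). Hence
\(m_1-2\geq4\). The bound on \(m_2\) follows by symmetry.
\end{IEEEproof}

\subsection{A Realization of Minimal Order}

For one double integrator, take the coordinates of
Lemma~\ref{lem:block} with \(\mu_1=4\) and \(\mu_2=1\), scaled by three.
The matrices
\[
\hat T=\begin{bmatrix}3&0\\-4&1\\1&-1\end{bmatrix},\qquad
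\hat K=\begin{bmatrix}72\\-16\\1\end{bmatrix},
\]
\[
M^{s}=\begin{bmatrix}-20&3&0\\0&-4&0\\0&0&-1\end{bmatrix},\quad
M^{b}=\begin{bmatrix}4&3&0\\0&\frac43&\frac{16}3\\
\frac13&0&-1\end{bmatrix}
\]
satisfy \(\hat TJ_2=M^{b}\hat T=M^{s}\hat T+\hat K[1\ \ 0]\). Choose
\(T_1=T_2=\blk\{\hat T,\hat T\}\), \(R_{12}=R_{21}=I\), \(\kappa=40\),
and
\begin{align*}
M_1&=\blk\{M^{s},M^{b}\},& K_1&=\col\{\hat K,0\},\\
M_2&=\blk\{M^{b},M^{s}\},& K_2&=\col\{0,\hat K\}.
\end{align*}
After a permutation, \(\mathcal M_D\) consists of two copies of
\[
\mathcal M:=\begin{bmatrix}M^{s}-40I&40I\\40I&M^{b}-40I\end{bmatrix}.
\]
For \(\delta=\col\{180,240,60,240,260,61\}\), exact arithmetic gives
\[
\mathcal M\delta=-\col\{480,160,20,660,128,21\}\leq-\tfrac13\delta .
\]
Thus \(\mathcal M_D\) is Hurwitz, and the order six is minimal by
Lemma~\ref{lem:example}.

This realization is one-sided. If \(\xi_1,\xi_2,\xi_3\) are the first
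three entries of \(\bar z_i\), then \eqref{eq:onesided} becomes
\begin{align*}
-\tfrac13(\xi_2+\xi_3)&\leq x_1\leq\tfrac13\xi_1,\\
-\tfrac13(\xi_2+4\xi_3)&\leq x_2\leq\tfrac13(4\xi_1+3\xi_2),
\end{align*}
and the last three entries bound \(x_3\) and \(x_4\) in the same way.
Each node therefore encloses the full state with six observer states. A
square realization would have used eight, and none exists.

\section{Conclusion}

This paper determined the worst-case order of Hurwitz--Metzler
realizations for time-invariant distributed interval observers with
scalar diffusive coupling on strongly connected graphs. Collective
observability does not guarantee a square transformation. When
\(r\leq n\) nodes jointly observe an \(n\)-dimensional plant, the
worst-case order is \(n+\min\{r,\lfloor n/2\rfloor\}\), and it is
\(n+r\) if only upper bounds are propagated. The minimal order of a given
network, and the trade-off between order, gain, and interval width,
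remain open.

\begin{thebibliography}{99}

\bibitem{Gouze2000}
J.-L. Gouz\'e, A. Rapaport, and M.~Z. Hadj-Sadok,
``Interval observers for uncertain biological systems,''
\emph{Ecological Modelling}, vol.~133, pp.~45--56, 2000.

\bibitem{Raissi2012}
T. Ra\"issi, D. Efimov, and A. Zolghadri,
``Interval state estimation for a class of nonlinear systems,''
\emph{IEEE Trans. Autom. Control}, vol.~57, no.~1, pp.~260--265, 2012.

\bibitem{Vu2026}
T.~D. Vu, M.~N. Bach, P.~V. Nguyen, and M. Doan,
``Distributed adaptive neural interval observers for unknown nonlinear
systems,'' arXiv:2610.00802, 2026.

\bibitem{Wang2023}
X. Wang, H. Su, F. Zhang, and G. Chen,
``A robust distributed interval observer for LTI systems,''
\emph{IEEE Trans. Autom. Control}, vol.~68, no.~3, pp.~1337--1352, 2023.

\bibitem{Wang2025}
X. Wang, W. Xu, H. Su, Z. Gao, and G. Chen,
``Designing a completely distributed interval observer for the LTI
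system,''
\emph{IEEE Trans. Autom. Control}, vol.~70, no.~3, pp.~1793--1808, 2025.

\bibitem{Mazenc2011}
F. Mazenc and O. Bernard,
``Interval observers for linear time-invariant systems with
disturbances,''
\emph{Automatica}, vol.~47, no.~1, pp.~140--147, 2011.

\bibitem{Zhu2025}
F. Zhu, T. Pati, and S.~Z. Yong,
``Time-invariant polytopic and interval observers for uncertain linear
systems via non-square transformation,'' arXiv:2512.03160, 2025.

\bibitem{Benvenuti2004}
L. Benvenuti and L. Farina,
``A tutorial on the positive realization problem,''
\emph{IEEE Trans. Autom. Control}, vol.~49, no.~5, pp.~651--664, 2004.

\bibitem{Back2008}
J. Back and A. Astolfi,
``Design of positive linear observers for positive linear systems via
coordinate transformations and positive realizations,''
\emph{SIAM J. Control Optim.}, vol.~47, no.~1, pp.~345--373, 2008.

\bibitem{Berman1994}
A. Berman and R.~J. Plemmons,
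\emph{Nonnegative Matrices in the Mathematical Sciences}.
Philadelphia, PA: SIAM, 1994.

\bibitem{Brunovsky1970}
P. Brunovsk\'y,
``A classification of linear controllable systems,''
\emph{Kybernetika}, vol.~6, no.~3, pp.~173--188, 1970.

\bibitem{Lee2020}
J.~G. Lee and H. Shim,
``A tool for analysis and synthesis of heterogeneous multi-agent systems
under rank-deficient coupling,''
\emph{Automatica}, vol.~117, Art.~no.~108952, 2020.

\bibitem{Mitra2018}
A. Mitra and S. Sundaram,
``Distributed observers for LTI systems,''
\emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, pp.~3689--3704, 2018.

\bibitem{Nisan1994}
N. Nisan and M. Szegedy,
``On the degree of Boolean functions as real polynomials,''
\emph{Computational Complexity}, vol.~4, pp.~301--313, 1994.

\end{thebibliography}
\end{document}
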